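# ON SEQUENTIAL KERNEL REGRESSION WITHOUT A DESIGN DENSITY: A WORST-CASE LAW OF THE TRIPLE LOGARITHM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$. We call the law $\mu$ of $X$ the design, and write $m(x)=E[Y|X=x]$, $\sigma^2(x)=\operatorname{Var}[Y|X=x]$ and $\varepsilon_i=Y_i-m(X_i)$. Two standard estimates of $m(x)$ have the form $\sum_{i\le n}w_iY_i/\sum_{i\le n}w_i$. The estimate of Nadaraya [12] and Watson [17] uses $w_i=K((x-X_i)/h_n)$, and the recursive estimate uses $w_i=h_i^{-d}K((x-X_i)/h_i)$. Subtracting the conditional mean given the $X_i$ and dividing by the usual standard error gives

$$\frac{\sum_{i\le n}w_i\varepsilon_i}{\sigma(x)\left(\sum_{i\le n}w_i^2\right)^{1/2}}\qquad(0/0=0).\tag{1}$$

We denote (1) by $\hat T_n(x)$ for the Nadaraya–Watson estimate and by $T_n(x)$ for the recursive estimate.

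For $d=1$ and a smooth design density, Schuster [16] proved joint asymptotic normality of the Nadaraya–Watson estimate at points where the density is positive. Samanta [14] turned to the recursive estimate and allowed a random sample size $N_t$, arbitrarily dependent on the data, subject to

$$N_t/t\to\pi\quad\text{in probability, for a constant }\pi>0.\tag{2}$$

Theorems of this kind go back to Anscombe [2] and Rényi [13]. Carroll [3] proved one for both recursive and non-recursive density estimates, and Isogai [10] allowed more general sample sizes in the recursive case. For designs without a density, the closest results we know concern consistency [6, 8, 9], or normality at a nonrandom sample size under local conditions on $\mu$ (Schafgans and Zinde-Walsh [15]).

We determine how far Samanta's theorem extends when nothing is assumed about the design. Throughout, $K$ is integrable and radially nonincreasing, $h_n=n^{-\delta}$ with $0<\delta<1/d$, and $E|Y|^3<\infty$. The statements concern the centered error (1) at $\mu$-almost every point with $\sigma(x)>0$. The bias is discussed in Remark 2.

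For the recursive estimate, asymptotic normality under (2) holds for every design (Theorem 1). For the Nadaraya–Watson estimate it holds for every design if and only if $\log K(u)$ is a finite, uniformly continuous function of $\log|u|$ (Theorem 2). This excludes the normal kernel and every kernel with bounded support.

Our main result, Theorem 3, gives the exact size of the failure. Under a regularity condition on the decay of $K$, the worst-case size of $\hat T_{N_t}(x)$ under (2) is

$$\{(\gamma+o(1))\log\log\log t\}^{1/2},$$

where $\gamma$ is given by an explicit formula. Every value in $(0,2]$ occurs, and some examples follow.

| Kernel | $\gamma$ |
|---|---|
| uniform, triangular, Epanechnikov, biweight | $2$ |
| $\exp\{-1/(1-\lvert u\rvert^2)\}$ on the unit ball | $3/2$ |
| normal | $1$ |

The upper bound holds for every design. It is attained at almost every point $x$ of a singular design of full dimension $d$, along a sequence of times and by stopping rules that depend on $x$. In that example the usual confidence interval around the Nadaraya–Watson estimate has coverage with lower limit zero. On the same data and under the same rule, the interval around the recursive estimate has the nominal limiting coverage.

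The mechanism is that a tiny change of bandwidth can move nearly all the Nadaraya–Watson variance from one cluster of observations to another. Lemmas 4 and 5 bound the number of such moves from above and below. The other tools are borrowed. Lemma 1 adapts the differentiation arguments of [6, 8] and the covering argument of [7]. Lemma 3 uses Lindeberg's method with a smooth maximum, as in [4, 5]. Theorem 1 adapts the proof in [14].

## 2. Main Results

The following conditions are in force from now on.

(i) $K(u)=k(|u|)$, where $k\ge0$ is nonincreasing, $k(0)=k(0+)=1$, and $\int K(u)\,du<\infty$.

(ii) $h_n=n^{-\delta}$ with $0<\delta<1/d$.

(iii) $E|Y|^3<\infty$.

The normalization of $K$ does not affect (1). The letters $c,C$ denote positive constants that may depend on the model, the kernel, the points considered and any fixed exponents. By (i),

$$k(r)\le Cr^{-d}.\tag{3}$$

Put $\phi(y)=-2\log k(e^y)\in[0,\infty]$ and $y^*=\sup\{y:\phi(y)<\infty\}$.

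We say that $K$ has *index* $\kappa\in(0,\infty)$ if $\phi$ is twice continuously differentiable on $(-\infty,y^*)$, the derivatives $\phi',\phi''$ are bounded near $-\infty$, $\phi'>0$ near $y^*$, and

$$\phi(y)\to\infty,\qquad \phi(y)\phi''(y)/\phi'(y)^2\to\kappa\qquad(y\uparrow y^*).$$

L'Hôpital's rule applied to $\log\phi'/\log\phi$ then gives

$$\phi'=\phi^{\kappa+o(1)},\qquad\phi''=\phi^{2\kappa-1+o(1)}\qquad(y\uparrow y^*).\tag{4}$$

We say that $K$ has index $\kappa=\infty$ if $y^*<\infty$ and $\phi(y^*-v)=O(v^{-\eta})$ as $v\downarrow0$, for every $\eta>0$. In either case let

$$\gamma=\begin{cases}\kappa,&0<\kappa\le1,\\ 2-1/\kappa,&1\le\kappa\le\infty.\end{cases}\tag{5}$$

REMARK 1. The kernels in the first row of the table have index $\infty$. For $a>0$, the profile $\exp\{1-(1-r^2)^{-a}\}$ on $r<1$ has index $1+1/a$. The normal kernel has $\phi(y)=e^{2y}$ and index $1$. For $a>1$, the profile $\exp\{-\log^a(1+r)\}$ has index $1-1/a$.

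Let $d\mu_\sigma=\sigma^2d\mu$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu_\sigma)$. For a point $x$, usually suppressed in the notation, set

$$K_s(u)=K(e^{-s}(x-u)),\qquad\Phi(s)=\int K_s^2\,d\mu_\sigma,\qquad\Psi(s)=\int K_s\,d\mu_\sigma.$$

All three are nondecreasing in $s$, and $\Phi\le\Psi$.

LEMMA 1. *For $\mu$-almost every $x$ with $\sigma(x)>0$,*

$$\Phi(s)\ge ce^{ds},\qquad E[K_s^2(X_1)|\varepsilon_1|^3]\le C\Phi(s)\qquad(s\le0),\tag{6}$$

$$\sigma^2(x)EK_s^2(X)/\Phi(s)\to1\qquad(s\to-\infty),\tag{7}$$

$$\Psi(s+2)\le|s|^3\Phi(s-1)\quad\text{for all sufficiently negative }s.\tag{8}$$

PROOF. We use two consequences of Besicovitch's differentiation theorem ([11], Theorem 2.12 and Corollary 2.14). For $\mu$-almost every $x$, the ball of radius $r\le1$ about $x$ has mass at least $cr^d$. For $\psi\in L^1(\mu)$, the $\mu$-average of $\psi$ over this ball tends to $\psi(x)$ as $r\to0$, again almost everywhere.

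Fix $r_*>0$ with $k(r_*)\ge1/2$. The first fact gives $EK_s^2(X)\ge ce^{ds}$. Now write

$$\int K_s^2\{\psi-\psi(x)\}\,d\mu=\int_0^1\int_{\{K_s^2>a\}}\{\psi-\psi(x)\}\,d\mu\,da.$$

Fix $\eta>0$. If $a\ge k^2(\eta e^{-s})$, the inner domain is a ball about $x$ of radius at most $\eta$. By (3), the other values of $a$ contribute $O(e^{2ds})$. Since $\eta$ is arbitrary, the left side is $o(EK_s^2(X))$. Taking $\psi=\sigma^2$ and $\psi=E[|\varepsilon_1|^3|X_1=\cdot\,]$ proves (7) and (6).

For (8), partition $\mathbb R^d$ into congruent cubes $Q$ of diameter $r_*e^{-j}$. If $x\in Q$, then $\Phi_x(-j)\ge\mu_\sigma(Q)/4$. Hence

$$\int\frac{\Psi_x(4-j)}{\Phi_x(-j)}\,\mu_\sigma(dx)\le4\int\sum_Q\sup_{x\in Q}K(e^{j-4}(x-u))\,\mu_\sigma(du)\le C,$$

where the last bound is uniform in $j$ by (i). By Markov's inequality and the Borel–Cantelli lemma, $\Psi_x(4-j)\le j^2\Phi_x(-j)$ for all large $j$, for $\mu_\sigma$-almost every $x$. Now take $-j=\lfloor s-1\rfloor$. ∎

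A point with $\sigma(x)>0$ that satisfies (6)–(8) will be called *regular*. At such a point define

$$s_t=-\delta\log t,\qquad W_t=\{n\in\mathbb N:t/2\le n\le2t\},\qquad f_s=K_s/\Phi(s)^{1/2},$$

$$Z_{in}=n^{-1/2}f_{s_n}(X_i)\varepsilon_i1\{i\le n\},\qquad S_n=\sum_iZ_{in},\qquad D_n=\frac{\sigma^2(x)}n\sum_{i\le n}f_{s_n}^2(X_i).$$

Then $\hat T_n=S_n/D_n^{1/2}$ and $ES_n^2=1$. Also $|s_n-s_t|\le1$ for $n\in W_t$.

LEMMA 2. *At a regular point $x$ the following hold.*

(a) *$D_n\to1$ almost surely.*

(b) *For $n\le n'$,*
$$0\le E(S_n-S_{n'})^2-\|f_{s_n}-f_{s_{n'}}\|^2\le\log(n'/n).$$

(c) *For $s'\le s$, $\ \|f_s-f_{s'}\|^2\le\log\{\Phi(s)/\Phi(s')\}$.*

(d) *$\sum_iE\max_{n\in W_t}|Z_{in}|^3=O(t^{-c})$.*

(e) *If $x'\ne x$ is also regular, then $\langle f_{x,s},f_{x',s}\rangle\to0$ as $s\to-\infty$.*

PROOF. By (7), $ED_n\to1$, and by (6), $f_{s_n}^2\le Ch_n^{-d}$. For fixed $\eta>0$, Bernstein's inequality bounds $P(|D_n-ED_n|>\eta)$ by $2\exp(-cnh_n^d)$, which is summable. This proves (a).

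Parts (b) and (c) follow from the inequality $2(1-e^{-v/2})\le v$ and the relations

$$ES_nS_{n'}=(n/n')^{1/2}\langle f_{s_n},f_{s_{n'}}\rangle,\qquad1\ge\langle f_s,f_{s'}\rangle\ge\{\Phi(s')/\Phi(s)\}^{1/2}.$$

By monotonicity, (6) and (8), the sum in (d) is at most

$$Ct^{-1/2}\Phi(s_t+1)\Phi(s_t-1)^{-3/2}\le C(\log t)^3t^{-(1-\delta d)/2}.$$

Finally, every $u$ lies at distance at least $|x-x'|/2$ from one of $x,x'$. By (3) and (6), the corresponding $f_s(u)$ is $O(e^{ds/2})$. The Cauchy–Schwarz inequality gives (e). ∎

A function $\tau$ on a set of integers is called a *clock* if $E(S_n-S_{n'})^2\le|\tau(n)-\tau(n')|$ on that set. By Lemma 2, one clock is

$$\tau(n)=\log n-\log\Phi(s_n).\tag{9}$$

LEMMA 3. *Let $x$ be regular, and suppose that a set $J_t\subset W_t$ has a clock with oscillation at most $U_t$. Then, uniformly in $z>0$ and for each fixed $\eta>0$,*

(a) $P(\max_{n\in J_t}|S_n|>z+2)\le2(U_t+1)e^{-z^2/2}+o(1)$,

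(b) $P(\max_{n,n'\in J_t}|S_n-S_{n'}|>2\eta)\le2U_t^{1/2}/\eta+o(1)$.

PROOF. Let $(G_n)$ be centered Gaussian with the covariance of $(S_n)$. The Sudakov–Fernique inequality ([1], Theorem 2.2.3) says that, of two centered Gaussian families, the one with larger mean square increments has the larger expected maximum. Comparison with Brownian motion gives $E\max G_n\le U^{1/2}$ over any set on which the clock has oscillation at most $U$. Markov's inequality now gives (b) for $G$, with $\eta$ in place of $2\eta$ on the left.

Split $J_t$ into at most $U_t+1$ sets on which the oscillation is at most $1$. On each, the Borell–TIS inequality ([1], Theorem 2.1.1) gives $P(\max G_n>E\max G_n+z)\le e^{-z^2/2}$. This proves (a) for $G$, with $z+1$ in place of $z+2$.

It remains to pass from $G$ to $S$. Each of the two maxima is a maximum of $O(t^2)$ linear forms $l_j(S)$, with $|l_j(v)|\le2|v|_\infty$. Put $\beta=\log^2t$ and

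$$F(v)=\beta^{-1}\log\sum_je^{\beta l_j(v)}.$$

Then $0\le F-\max_jl_j\le C/\log t$. The $r$th derivative of $F$ in a direction $v$ is $\beta^{r-1}$ times the $r$th cumulant of a variable bounded by $2|v|_\infty$. So if $g$ has three bounded derivatives, the third derivative of $g\circ F$ in the direction $v$ is at most $C\beta^2|v|_\infty^3$ in absolute value.

Replace the independent vectors $Z_i=(Z_{in})_{n\in W_t}$, one at a time, by independent centered Gaussian vectors $Z_i'$ with the same covariances. These satisfy $E|Z_i'|_\infty^3\le C(\log t)^{3/2}E|Z_i|_\infty^3$. Taylor's formula and Lemma 2(d) give $Eg(F(S))-Eg(F(G))\to0$, uniformly over translates of $g$. Taking $g$ to be a smoothed step function proves both parts. ∎

By (8), the clock (9) has oscillation $O(\log\log t)$ on $W_t$. A kernel of finite index admits a slower clock.

LEMMA 4. *Let $K$ have finite index, let $x$ be regular and let $\theta>\gamma$. Then $W_t$ has a clock with oscillation $O((\log\log t)^{\theta/2})$.*

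PROOF. We may take $\theta$ as close to $\gamma$ as we please. Let $E_s$ denote expectation under the probability measure $f_s^2\,d\mu_\sigma$. Inside $E_s$, the functions $\phi,\phi',\phi''$ are evaluated at $\log|u-x|-s$, and are taken to be zero at $u=x$. Put

$$M(s)=E_s\phi'\ge0,\qquad I(s)=E_s(\phi'-M(s))^2.$$

By (4), $e^{-\phi/2}$ has two bounded continuous derivatives on $\mathbb R$. We may therefore differentiate under the integral sign, which gives

$$(\log\Phi)'=M,\qquad I=M'+E_s\phi'',\qquad\|\partial_sf_s\|=\tfrac12I^{1/2}.\tag{10}$$

Since $\|f_s-f_{s'}\|^2\le2\|f_s-f_{s'}\|\le\int_{s'}^sI^{1/2}$, the function $\log n+\int_{s_n}^{s_t+1}I^{1/2}$ is a clock on $W_t$.

Let $\Lambda=3\log\log t$. By (8) and (10), the integral of $M$ over $[s_t-1,s_t+2]$ is at most $\Lambda$. Choose $\bar s\in[s_t+1,s_t+2]$ with $M(\bar s)\le\Lambda$, and let $J=[s_t-1,\bar s]$. It suffices to show that

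$$\Big(\int_JI^{1/2}\Big)^2\le C\Lambda^\theta.\tag{11}$$

Suppose first that $\kappa<\theta<1$. By (4), both $\phi'$ and $\phi''$ are at most $C(1+\phi^\theta)$. For $s\in J$, Jensen's inequality and (8) give

$$\exp(E_s\phi/2)\le E_se^{\phi/2}=\Psi(s)/\Phi(s)\le e^\Lambda.$$

Thus $M$ and $E_s\phi''$ are at most $C\Lambda^\theta$ on $J$. By (10), $\int_JI\le C\Lambda^\theta$, and (11) follows.

Suppose next that $\kappa\ge1$ and $2-1/\kappa<\theta<2$. By (4), $\phi''\le C(1+\phi'^{\,\theta})$. Also $E_s\phi'^{\,\theta}\le(I+M^2)^{\theta/2}\le I^{\theta/2}+M^\theta$. Since $\theta<2$, the term $I^{\theta/2}$ can be absorbed in (10), and we get

$$I\le2M'+C(1+M)^\theta.$$

Multiplying by $(1+M)^{1-\theta}$ and integrating,

$$\int_JI(1+M)^{1-\theta}\le\frac2{2-\theta}(1+\Lambda)^{2-\theta}+C\int_J(1+M)\le C\Lambda.$$

As $0<\theta-1<1$, Jensen's inequality gives $\int_J(1+M)^{\theta-1}\le C\Lambda^{\theta-1}$. These two bounds and the Cauchy–Schwarz inequality prove (11). ∎

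The next lemma is the converse of Lemma 4. It describes $L$ clusters, at distances $e^{y_j}$ from a point of unit mass and with masses $e^{a_j}$. At bandwidth $e^{b_i}$, the $i$th cluster carries nearly all the variance.

LEMMA 5. *Let $K$ have index $\kappa\in(0,\infty]$ and let $0<\theta<\gamma$. For every sufficiently large $A$ there are an integer $L\in[A^{\theta/2},A]$ and numbers*

$$a_j\in[0,A],\qquad b_j\in[0,1/\log A],\qquad y_j\in[-A,A]\qquad(1\le j\le L),$$

*with $y_{j+1}-y_j\ge A^{-2}$, such that the functions $H_0=0$ and $H_j(b)=a_j-\phi(y_j-b)$ satisfy*

$$H_j(b_i)\le H_i(b_i-A^{-2})-3\log A\qquad(1\le i\le L,\ 0\le j\le L,\ j\ne i).\tag{12}$$

PROOF. Put $L=\lceil A^{\theta/2}\rceil$, $\alpha=1/\log A$ and $b_i=i\alpha/L$. For large $A$ we have $A^{-2}\le\alpha/(4L)$.

If $\kappa=\infty$, take

$$y_j=y^*+(j-\tfrac12)\alpha/L,\qquad a_j=j\{\phi(y^*-\alpha/(4L))+3\log A\}.$$

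Then $a_L=A^{\theta/2+o(1)}\le A$. For $j>i$ we have $H_j(b_i)=-\infty$. For $j<i$ we have $H_j(b_i)\le(i-1)a_1$, while $H_i(b_i-A^{-2})\ge(i-1)a_1+3\log A$. This gives (12).

Now let $\kappa<\infty$. Since $\gamma>2-2/\kappa$, we may assume that $\theta>2-2/\kappa$. By (5) we can choose $\beta$ with

$$\theta/\max(\kappa,2\kappa-1)<\beta<1/\max(1,\kappa).$$

Let $F=A^\beta$, and write the interval $\{F\le\phi\le2F\}$ as $J=[z,z+3\ell]$. By (4), $\phi'=F^{\kappa+o(1)}$ and $\phi''=F^{2\kappa-1+o(1)}$ uniformly on $J$, so $\ell=F^{1-\kappa+o(1)}$. Since $\beta(\kappa-1)<\theta/2$, we have $\alpha/L\le\ell$ for large $A$. Define

$$y_j=z+\ell+j(\alpha+\ell)/L,\qquad\Delta_j(b)=\phi(y_{j+1}-b)-\phi(y_j-b).$$

If $y^*<\infty$, the $y_j$ are bounded. If $y^*=\infty$, then $\phi'\to\infty$, so $z+3\ell\le2F$ eventually. In both cases $|y_j|\le A$.

For $y\in[y_j,y_{j+1}]$ and $b\in[b_j,b_{j+1}]$, the point $y-b$ lies in $J$. Integrating $\phi''(y-b)$ over this rectangle gives

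$$\Delta_j(b_j)-\Delta_j(b_{j+1})\ge\frac{\alpha(\alpha+\ell)}{L^2}\min_J\phi''=\frac{F^{\max(\kappa,2\kappa-1)+o(1)}}{L^2}\ge8\log A.\tag{13}$$

Set $a_1=2F+4\log A$ and $a_{j+1}=a_j+\Delta_j(b_j)-4\log A$. The $a_j$ increase by (13), and

$$a_L\le a_1+(\alpha+\ell)\max_J\phi'=F^{\max(1,\kappa)+o(1)}\le A.$$

For large $A$ the function $\phi$ is convex on $[z-\alpha,y^*)$. So $\Delta_j$ is nonincreasing on the part of $[0,\alpha]$ where $H_{j+1}$ is finite. There we have

$$H_{j+1}(b)-H_j(b)=\Delta_j(b_j)-\Delta_j(b)-4\log A.$$

It follows that $H_{j+1}(b_i)\le H_j(b_i)-4\log A$ for $j\ge i$. By (13), $H_{j+1}(b_i)\ge H_j(b_i)+4\log A$ for $1\le j<i$. The latter also holds for $j=0$, by the choice of $a_1$. Hence $H_j(b_i)\le H_i(b_i)-4\log A$ for all $j\ne i$. Finally, $H_i(b_i)-H_i(b_i-A^{-2})\le A^{-2}\max_J\phi'\le1$, which gives (12). ∎

We next build a design in which almost every point meets prescribed clusters at infinitely many scales. By a *null model* we mean one in which $Y$ is standard normal and independent of $X$, and $\mu$ has compact support and vanishes on all sets of Hausdorff dimension less than $d$. In a null model $m=0$ and $\mu_\sigma=\mu$.

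LEMMA 6. *For each large integer $p$, let $\xi_p$ be a random variable with finitely many values $0=r_0<r_1<\dots<r_L\le p$, where $L$ and the $r_j$ may depend on $p$. Suppose that $r_{j+1}-r_j\ge1/p$ and that each value has probability at least $1/p$. Then there is a null model with the following property. For $\mu$-almost every $x$ there are infinitely many $p$, called active, with disjoint Borel sets $B_0,\dots,B_L$ such that*

(a) *$\mu(B_j)/\mu(B_0)=P(\xi_p=r_j)/P(\xi_p=0)$;*

(b) *$\big|e^{p^2}|u-x|-r_j\big|\le p^{-3}$ for $u\in B_j$;*

(c) *for $s\le1-p^2$, the $\mu$-integral of $K_s^2$ outside $\bigcup_jB_j$ is at most $\mu(B_0)/p$.*

PROOF. Let $\lambda_p=e^{-p^2}$ and $R_p=\lfloor e^{2p}p^{-6}\rfloor$. Let $\zeta_p$ be uniform on $\{1,\dots,R_p\}^d$, and take all the $\zeta_p$ and $\xi_p$ independent. For a unit vector $\mathbf e$ and a large $p_0$, let $\mu$ be the law of

$$\sum_{p\ge p_0}\lambda_p(p^2\zeta_p+\xi_p\mathbf e).$$

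The terms after the $p$th have total norm at most $C\lambda_pp^{-4}\le\lambda_pp^{-3}/2$.

Order the digits as $\zeta_{p_0},\xi_{p_0},\zeta_{p_0+1},\dots$. If two digit sequences first differ at $\zeta_q$, by $v\in\mathbb Z^d$, their sums are at least $\lambda_qq^2|v|/2$ apart. If they first differ at $\xi_q$, their sums are at least $\lambda_q/(2q)$ apart. So a point $x$ of the support determines its digits.

Let $Q_q$ be the set of support points that share the digits of $x$ up to and including $\zeta_q$. It contains every support point within $\lambda_q$ of $x$, and

$$\mu(Q_q)\le\prod_{j=p_0}^qR_j^{-d}=\lambda_q^{d-o(1)}.$$

Since $\log\lambda_{q+1}/\log\lambda_q\to1$, balls of radius $r$ have mass at most $r^{d-o(1)}$ uniformly. This proves the assertion about dimension.

Since $\sum_p1/p=\infty$, almost every $x$ has digit $\xi_p=0$ for infinitely many $p$. For such $p$, let $B_j$ be the part of $Q_p$ on which $\xi_p=r_j$. Then (a) and (b) hold, and $\mu(B_0)\ge\mu(Q_p)/p$.

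For (c), note that $jR_j^d\le(\lambda_{j-1}/\lambda_j)^d$. Hence $\mu(Q_q)\le(\lambda_q/\lambda_p)^d\mu(Q_p)$ for $q\le p$. By (3), $K_s^2(u)\le C(\lambda_p/|u-x|)^{2d}$. Classify the points outside $Q_p$ by the first digit at which they differ from $x$, and use $\sum_{v\ne0}|v|^{-2d}<\infty$. The integral in (c) is then at most

$$C\mu(Q_p)\Big\{p^{-4d}+\sum_{q<p}q^{2d}(\lambda_p/\lambda_q)^d\Big\}\le Cp^{-3}\mu(B_0).$$

This gives (c) for large $p$. ∎

A *stopping scheme* is a nondecreasing family $(N_t)_{t\ge1}$ of stopping times of the observations, with $|N_t-t|$ bounded by a nonrandom $o(t)$. It satisfies (2) with $\pi=1$. Suppose we are given integers $t_p<t_p'<t_{p+1}$ with $t_p'/t_p\to1$, and stopping times $N^{(p)}\in[t_p,t_p']$. They define the stopping scheme

$$N_t=N^{(p)}\quad(t_p\le t<t_p'),\qquad N_t=\lfloor t\rfloor\quad\text{otherwise}.\tag{14}$$

Under (2) there are nonrandom integers $n_t\le n_t'$, both asymptotic to $\pi t$, with $P(n_t\le N_t\le n_t')\to1$. We use them in the proofs of the first two theorems.

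THEOREM 1. *Assume* (i)–(iii), *and let $x_1,\dots,x_l$ be distinct regular points. For every $N_t$ satisfying* (2), *the vector $(T_{N_t}(x_1),\dots,T_{N_t}(x_l))$ converges in distribution to the standard normal law on $\mathbb R^l$.*

PROOF. At a regular point put $v_i=E(w_i\varepsilon_i)^2=h_i^{-2d}\Phi(s_i)$ and $V_n=\sum_{i\le n}v_i$. Since $\Phi$ is nondecreasing and $2\delta d<2$,

$$V_n\ge\Phi(s_n)\sum_{i\le n}i^{2\delta d}\ge nv_n/3.\tag{15}$$

For $i\le n$, (6) therefore gives $w_i^2/V_n\le C/(nh_n^d)\to0$. Together with (6), this is enough for Lyapunov's condition for $V_n^{-1/2}\sum_{i\le n}w_i\varepsilon_i$. Together with (7) and Chebyshev's inequality, it shows that $\sigma^2(x)\sum_{i\le n}w_i^2/V_n\to1$ in probability. By Lemma 2(e) and the Cauchy–Schwarz inequality, the normalized sums at distinct points are asymptotically uncorrelated. The Cramér–Wold device proves the theorem with $n_t$ in place of $N_t$.

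By (15), $V_{i-1}\ge(1-3/i)V_i$, so $V_{n_t'}/V_{n_t}\to1$. By Kolmogorov's inequality, the numerator of (1) varies by $o_P(V_{n_t}^{1/2})$ over $n_t\le n\le n_t'$. The denominator is monotone in $n$, so it equals $(1+o_P(1))V_{n_t}^{1/2}$ throughout this range. ∎

THEOREM 2. *Assume* (i) *and* (ii).

(a) *If $\phi$ is finite and uniformly continuous on $\mathbb R$, then for every model satisfying* (iii), *Theorem 1 holds with $\hat T$ in place of $T$.*

(b) *Otherwise there is a null model in which, for $\mu$-almost every $x$, some stopping scheme gives $\limsup_tP(\hat T_{N_t}(x)>0)>1/2$.*

PROOF. (a) By Lemma 2(d), (e) and Lyapunov's theorem, $(S_{n_t}(x_j))_{j\le l}$ is asymptotically standard normal. If $\omega$ is the modulus of continuity of $\phi$, then $|\log\Phi(s)-\log\Phi(s')|\le\omega(|s-s'|)$. So the oscillation of the clock (9) on $[n_t,n_t']$ tends to zero. Lemma 3(b) and Lemma 2(a) give the result.

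(b) There is $c_0>0$ such that, for every $\alpha>0$, some $y$ has $\phi(y)<\infty$ and $\phi(y+\alpha)\ge\phi(y)+c_0$. By repeating such pairs long enough, we obtain pairs $(\alpha_p,y_p)$ for all large $p$ with

$$1/p\le\alpha_p\to0,\qquad|y_p|+\phi(y_p)\le\tfrac12\log p.$$

Apply Lemma 6 with $\xi_p$ taking the values $0$ and $e^{y_p}$ with odds $1:e^{\phi(y_p)}$. Put

$$t_p=\lfloor e^{(p^2-\alpha_p)/\delta}\rfloor,\qquad t_p'=\lfloor e^{(p^2+2\alpha_p)/\delta}\rfloor.$$

Let $x$ be a regular point with infinitely many active $p$, and let $p\to\infty$ through them. At both sample sizes the kernel weight tends to $1$ uniformly on $B_0$. On $B_1$ its square is at least $e^{-\phi(y_p)}$ at size $t_p$, and at most $e^{-\phi(y_p)-c_0}$ at size $t_p'$. Hence

$$\int_{B_1}f_{s_{t_p}}^2\,d\mu\ge\frac12-o(1),\qquad\int_{B_1}f_{s_{t_p'}}^2\,d\mu\le\frac1{1+e^{c_0}}+o(1).$$

So $\|f_{s_{t_p}}-f_{s_{t_p'}}\|$ stays away from zero. By Lemma 2(a), (b) and (d), along a subsequence $(\hat T_{t_p},\hat T_{t_p'})$ tends in law to a Gaussian pair $(G,G')$ with standard marginals and correlation less than $1$.

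In (14), let $N^{(p)}=t_p$ if $\hat T_{t_p}(x)>0$, and $N^{(p)}=t_p'$ otherwise. Along the subsequence,

$$P(\hat T_{N^{(p)}}(x)>0)\to\tfrac12+P(G\le0<G')>\tfrac12.\qquad∎$$

Part (a) covers, for instance, $k(r)=(1+r^2)^{-a}$ with $a>d/2$. Every kernel with an index falls under part (b), and the main theorem measures the failure for these kernels. Write $\log_3t=\log\log\log t$.

THEOREM 3. *Assume* (i) *and* (ii). *Let $K$ have index $\kappa\in(0,\infty]$, and define $\gamma$ by* (5).

(a) *For every model satisfying* (iii), *every regular point $x$ and every $\gamma'>\gamma$,*

$$P\Big(\max_{t/2\le n\le2t}|\hat T_n(x)|>\sqrt{\gamma'\log_3t}\Big)\to0.$$

*Consequently $P(|\hat T_{N_t}(x)|>\sqrt{\gamma'\log_3t})\to0$ whenever* (2) *holds. With $\gamma=2$, these assertions hold for every kernel satisfying* (i).

(b) *There is a null model in which, for $\mu$-almost every $x$, some stopping scheme gives*

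$$\limsup_{t\to\infty}P\Big(\hat T_{N_t}(x)>\sqrt{\gamma'\log_3t}\Big)=1\qquad\text{for every }0<\gamma'<\gamma.$$

PROOF. (a) Choose $\gamma<\theta<\theta'<\gamma'$. The set $W_t$ has a clock with oscillation $O((\log\log t)^{\theta/2})$. For finite index this is Lemma 4. For $\gamma=2$ and any kernel, it follows from (8) and (9).

Apply Lemma 3(a) with $z=(\theta'\log_3t)^{1/2}$. The resulting bound is $C(\log\log t)^{(\theta-\theta')/2}+o(1)$, which tends to zero. Lemma 2(a) gives the first assertion. The second follows because $P(N_t\in W_{\pi t})\to1$.

(b) For large $p$ put $A=\frac12\log p$. Among the systems described in Lemma 5, choose one with the largest $L\le A$. Then

$$\liminf_{p\to\infty}\frac{\log L}{\log A}\ge\frac\gamma2.\tag{16}$$

Let $\xi_p$ take the values $0,e^{y_1},\dots,e^{y_L}$ with probabilities proportional to $1,e^{a_1},\dots,e^{a_L}$. These values are at most $p^{1/2}$ and are at least $p^{-1/2}A^{-2}$ apart. Each has probability at least $(1+Ap^{1/2})^{-1}$. So Lemma 6 applies and supplies the model.

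Define the sample sizes

$$n_i=\lfloor\exp\{(p^2-b_i+A^{-2}/2)/\delta\}\rfloor\qquad(1\le i\le L),$$

and put $t_p=\min_in_i$ and $t_p'=1+\max_in_i$. Then $t_p'/t_p\to1$ and $\log_3t_p=\log A+O(1)$. Let $N^{(p)}$ be the smallest $n_i$ for which

$$\hat T_{n_i}(x)\ge\sqrt{2\log L}-1,\tag{17}$$

and let $N^{(p)}=t_p'$ if there is none. Define $N_t$ by (14).

Let $x$ be a regular point with infinitely many active $p$, and let $p\to\infty$ through them. By (16), it suffices to show that (17) holds for some $i$ with probability tending to one.

For $j\ge1$ and $u\in B_j$, Lemma 6(b) gives

$$\log(|u-x|/h_{n_i})=y_j-b_i+A^{-2}/2+O(p^{-2})\in[y_j-b_i,\ y_j-b_i+A^{-2}].$$

By Lemma 6(a), it follows that

$$\int_{B_j}K_{s_{n_i}}^2\,d\mu\le\mu(B_0)e^{H_j(b_i)},\qquad\int_{B_i}K_{s_{n_i}}^2\,d\mu\ge\mu(B_0)e^{H_i(b_i-A^{-2})}.$$

The first inequality is also true for $j=0$. Combining these with (12) and Lemma 6(c), we obtain

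$$\int_{\mathbb R^d\setminus B_i}f_{s_{n_i}}^2\,d\mu\le(L+1)A^{-3}.$$

At sample size $n_i$, let $\omega_i$ be the fraction of the sum of squared weights that comes from observations outside $B_i$. The last display gives

$$E\sum_{i\le L}\omega_iD_{n_i}\le L(L+1)A^{-3}\le2/A.$$

By Lemma 2(a), $\sum_i\omega_i\to0$ in probability. In particular, with probability tending to one, each $B_i$ carries positive weight at size $n_i$.

On that event, let $G_i$ be the statistic $\hat T_{n_i}(x)$ computed from the observations in $B_i$ alone. The $B_i$ are disjoint. So, given the design points, $G_1,\dots,G_L$ are independent and standard normal, and

$$E[(\hat T_{n_i}-G_i)^2\mid X_1,X_2,\dots]=2-2\sqrt{1-\omega_i}\le2\omega_i.$$

Therefore $\max_i|\hat T_{n_i}-G_i|\to0$ in probability. Since $L\to\infty$, we also have $\max_iG_i-\sqrt{2\log L}\to0$ in probability. Hence (17) holds for some $i$ with probability tending to one. ∎

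REMARK 2. Centering the estimate at $m(x)$ adds to (1) the term

$$\frac{\sum_{i\le n}w_i\{m(X_i)-m(x)\}}{\sigma(x)(\sum_{i\le n}w_i^2)^{1/2}}.$$

This term vanishes in a null model, so the two counterexamples concern the actual estimation error.

The positive results also apply to the actual error, for every design, if $d=1$, $\delta>1/2$, $K$ has bounded support and $m$ is Lipschitz. For the Nadaraya–Watson estimate the term is then $O(n^{1/2}h_n)$, by the Cauchy–Schwarz inequality. For the recursive estimate, the indices $i>i_0$ contribute at most $C(\sum_{i>i_0}h_i^2)^{1/2}$, and the first $i_0$ indices are negligible because $\sum_iw_i^2=\infty$ almost surely.

REMARK 3. Two features of the example in Theorem 3(b) are unavoidable.

First, the design cannot have a density $g$. If it did, then $\Phi(s)\sim e^{ds}\sigma^2(x)g(x)\int K^2$ at almost every regular point, and the proof of Theorem 2(a) would apply to every kernel.

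Second, the upper limit cannot be replaced by a limit. By (6), the ratio $\Phi(s+1)/\Phi(s-1)$ is bounded along some sequence $s\to-\infty$. Lemma 3(a) with the clock (9) then shows that $\hat T_{N_t}(x)$ is tight along the corresponding times.
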